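# Partial observability, recoverability, and unions of learnable concepts

Claude

*Autonomous unpublished manuscript*

*Keywords:* Partial observability; Masking process; Autodidactic learning; Completeness; Closure properties; Cryptographic hardness

## Abstract

An agent that learns from incomplete sensory readings needs rules that fill in what it has not sensed. Michael's autodidactic model asks that such rules be rarely wrong. It leaves open when they can also be made to answer, rather than say "don't know".

We show that an efficient learner can make its error arbitrarily small, while abstaining at most a polynomial factor more often than the target concept (plus $\varepsilon$), if and only if two predicates are PAC learnable: "the observation forces the target to 1" and "the observation forces the target to 0". If $m$ examples suffice to learn these efficiently to constant error over $n$ attributes, the factor can be $O(1+m/\log n)$. For parities $m=O(n)$, and under a low-noise sparse LPN assumption no factor $n^\beta$ with $\beta<1$ is achievable.

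When a single attribute is hidden, our condition concerns the disjunction and the conjunction of two learnable concepts. Under a subexponential LWE assumption, we prove that PAC learnability is not closed under the disjunction of two concepts, however hypotheses are represented. One hidden attribute can then rule out recovery. Under the same assumption we determine the worst case for Michael's original consistency criterion. Every PAC learnable class can be learned to error $1/3+\varepsilon$ under arbitrary masking, and one hidden attribute can make every constant below $1/3$ unattainable.

## 1. Introduction

A rule that always says "don't know" is never wrong, and it recovers nothing. An account of how an agent learns to complete its sensory readings should therefore say how often the learned rules answer.

The autodidactic model of Michael [24] extends PAC learning to examples that are partly hidden by an arbitrary masking process. It requires a learned rule to be *consistent*, that is, to contradict few observations. Michael asks under what conditions a degree of *completeness* can be guaranteed as well [24, Sections 3.1 and 7]. We answer this question for all concept classes, with completeness measured against that of the target concept up to a polynomial factor. The answer leads to a basic question about ordinary PAC learning, which we settle under a standard cryptographic assumption.

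Section 2 defines recoverability, and Section 3 discusses earlier work and states our two hardness assumptions.

Section 4 proves the characterization, which is unconditional. Recovery without a teacher is possible exactly when learning is possible with a teacher who says whether an observation forces a given value of the target. The price of dismissing this teacher is a factor $O(1+m/\log n)$ in the rate of abstention, where $m$ is the number of examples the teacher would have labelled. Linear thresholds, parities, 2-CNF formulas and all PAC learnable monotone classes are recoverable in this sense.

Section 5 contains two conditional negative results. Assuming that sparse learning parity with noise (LPN) is hard at low noise rates, the price for parities is nearly linear in $n$, which matches the upper bound. Assuming that learning with errors (LWE) is subexponentially hard, there is a PAC learnable class of decision lists such that the disjunction of two of them is not even weakly learnable.

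Section 6 applies the second result to sensors that hide one attribute, under the same LWE assumption. Such sensors can prevent recovery altogether. If they hide the attribute with probability $\pi$, they can also force consistency error $\min\{\pi,(1-\pi)/2\}$. No masking process can force more on a PAC learnable class. Section 7 lists what remains open.

## 2. Autodidactic recoverability

### 2.1. Views, sources and predictors

Concepts are Boolean formulas or circuits over $n\ge 2$ non-target attributes. A learner receives $n$ and a bound on the size of the target concept. "Polynomial" refers to these two parameters, and "efficient" allows in addition a polynomial dependence on $1/\varepsilon$ and $1/\delta$. PAC learning means efficient distribution-free learning from random examples, with arbitrary circuits as hypotheses.

A ***view*** is a vector $\rho\in\{0,1,*\}^n$, where $*$ marks a masked attribute. As in [24], $\mathtt{val}(c\mid\rho)=b$ if $c$ equals $b$ on every completion of $\rho$, and $\mathtt{val}(c\mid\rho)=*$ if both values occur. An observation with a visible target is a pair $(\rho,y)$ with $y\in\{0,1\}$.

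A ***source for*** $c$ is a distribution $\mu$ over pairs $(\rho,y)$ with $\mathtt{val}(c\mid\rho)\in\{y,*\}$. Sources are exactly the distributions produced by masking processes that leave the target visible. Indeed, given a source, choose for each $(\rho,y)$ a completion on which $c$ equals $y$, and regard it as the underlying example.

A ***predictor*** is a circuit $P$ that maps views to $\{0,1,*\}$. Its error and its rate of abstention are
$$\mathrm{err}_\mu(P)=\Pr_\mu[P(\rho)=1-y],\qquad \mathrm{abst}_\mu(P)=\Pr_\mu[P(\rho)=*].$$
For a Boolean function $h$ we apply the same notation to the map $\rho\mapsto\mathtt{val}(h\mid\rho)$. Consistent learning in the sense of [24] asks for a Boolean $h$ with $\mathrm{err}_\mu(h)\le\varepsilon$. Predictors are the "programs" of [24, Section 3.3]. They may choose when to abstain, so their abstentions must be counted.

### 2.2. How often should a predictor answer?

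The target concept itself abstains when too much is hidden, and it provides the benchmark.

**Definition 2.1** *(Recoverability).* A class $\mathcal C$ is ***recoverable with factor*** $K\ge1$ if there is an efficient algorithm with the following property. For every $c\in\mathcal C$ and every source $\mu$ for $c$, it returns with probability $1-\delta$ a predictor $P$ such that
$$\mathrm{err}_\mu(P)\le\varepsilon,\qquad \mathrm{abst}_\mu(P)\le K\cdot\mathrm{abst}_\mu(c)+\varepsilon .$$

The factor may depend on $n$ and on the size bound, but not on $\varepsilon$. The learner is not told $\mathrm{abst}_\mu(c)$. If $\mu$ is a source for several concepts, the guarantee holds for the most complete of them. It is informative when that concept abstains on less than a $1/K$ fraction of the observations.

**Definition 2.2** *(Forcing predicates).* For $b\in\{0,1\}$, let $c^b$ be the Boolean function on views that equals 1 exactly when $\mathtt{val}(c\mid\rho)=b$. Let $\mathcal C^b=\{c^b: c\in\mathcal C\}$, where $c^b$ has the size of $c$.

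An autonomous agent does not see the values of these predicates. When it observes $y=1$, it cannot tell whether the view forced that value or the hidden attributes happened to produce it.

### 2.3. What if the target is masked too?

Suppose the target is visible with probability at least $\eta>0$, given any example and any view of the other attributes. This is Michael's concealment condition, imposed for all predictors. Let $\mu'$ be the distribution of the view and the true target value. Let $\mu$ be the same distribution conditioned on the target being visible, an event of probability $v$. Then $\eta\mu'\le v\mu\le\mu'$ pointwise, so a predictor learned from $\mu$ satisfies
$$\mathrm{err}_{\mu'}(P)\le\varepsilon/\eta,\qquad \mathrm{abst}_{\mu'}(P)\le\big(K\cdot\mathrm{abst}_{\mu'}(c)+\varepsilon\big)/\eta .$$
Our guarantees thus extend to target values that the agent never senses. From now on the target is visible.

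## 3. Discussion and related work

### 3.1. Teachers and abstention

Learning $\mathcal C^1$ is the treatment of partial examples in Valiant's original paper [31], and learning $\mathcal C^0$ is its dual. Goldman, Kwek and Scott [13] study a teacher who supplies the three-valued label $\mathtt{val}(c\mid\rho)$. Juba, Li and Miller [18] learn $k$-DNF explanations under masking. Kou, Wang and Meka [23] study random erasures during training, with complete inputs at prediction time.

The algorithmic half of our characterization assembles known tools. These are the search for an uncorrupted subsample of Kearns and Li [20], smooth boosting [16,29], and the weighting by which Kalai, Kanade and Mansour [19] obtain one-sided guarantees. Our contribution is the equivalence, and a lower bound showing that the resulting factor is essentially optimal.

Michael's computational hardness results [24] restrict the hypothesis class. Boros, Ibaraki and Makino [7] show that deciding whether incomplete data has any consistent Boolean extension is NP-complete. Their problem carries no promise that the data comes from a learnable class.

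### 3.2. Can two learnable concepts be combined?

Kearns, Li and Valiant [21] prove closure under disjunction when one of the two classes is learnable from negative examples alone. Pitt and Valiant [25] show that the disjunction of two terms is hard to learn properly, although it is learnable with other hypotheses. The representation-independent results that we know from standard assumptions combine a growing number of concepts, such as $\omega(1)$ terms [9] or $\omega(\log\log n)$ halfspaces [30].

The closest antecedent is a candidate weak pseudorandom function of Boneh et al. [6], which mixes sums modulo 2 and 3. It is a disjunction of two learnable concepts, so conjecturing its security already conjectures non-closure. We derive non-closure from LWE.

Our reduction makes a learner decrypt Regev's cryptosystem [27], as in [22,32]. It combines the use of two prime powers by Barrington, Beigel and Rudich [3] with separate rounding of two shares of a decryption, in the spirit of [12]. The additional step is to express decryption, with no error, as the disjunction of two short decision lists.

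### 3.3. Hardness assumptions

**Assumption L** *(Subexponential LWE).* Let $q=\lambda^2$ and $M=(\lambda+1)\lceil\log_2q\rceil+2\lambda$. Draw $A\in\mathbb Z_q^{M\times\lambda}$ and $s\in\mathbb Z_q^\lambda$ uniformly. Draw the entries of $e$ independently from the discrete Gaussian of width $C\sqrt\lambda$, for a sufficiently large constant $C$. For some $\alpha>1/2$, no randomized algorithm running in time $2^{O(\lambda^\alpha)}$ distinguishes $(A,As+e)$ from uniform with advantage above $1/10$ for all large $\lambda$.

This is the weaker of the two assumptions used by Vardi [32], who discusses its relation to worst-case lattice problems.

**Assumption S($\beta$)** *(Sparse LPN, for $0<\beta<1$).* There are constants $k$ and $\gamma>0$ for which the following holds. Let $A$ have $\lfloor\lambda^{1+\gamma}\rfloor$ independent rows, each uniform among the vectors of weight $k$ in $\mathbb F_2^\lambda$. Let $s$ be uniform, and let $e$ have independent Bernoulli$(\lambda^{-\beta})$ entries. Then polynomial-size circuits distinguish $(A,As+e)$ from $(A,\text{uniform})$ with advantage $o(1)$.

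Assumptions of this form go back to [1,2]; see [10,11] for the low-noise regime. The constant $\gamma$ may be arbitrarily small.

## 4. Recoverability results and tools

### 4.1. Fitting a weighted sample

Say that a class is ***learnable from $m$ examples*** if a polynomial-time algorithm $W$, given $m$ examples from any distribution, achieves error at most $1/8$ with probability at least $1/2$. We stop $W$ at its time bound, so that it returns a polynomial-size circuit on every input. In this section, put
$$K=8+\lceil m/\ln n\rceil .$$

**Theorem 4.1** *(Approximate fitting). Let $\mathcal F$ be learnable from $m$ examples by $W$. Consider labelled points with weights $w_i\ge0$ of total at most 1, on which the mistakes of some $f\in\mathcal F$ have weight $\nu$. Given $\xi,\delta\in(0,1]$ but not $\nu$, one can find with probability $1-\delta$ a majority vote of at most $4/\xi^2$ hypotheses of $W$ whose mistakes have weight at most $K\nu+\xi$. The time is polynomial, also in the input length, $1/\xi$ and $1/\delta$.*

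**Proof.** We add hypotheses one at a time. Let $r_i$ be the number of correct votes on point $i$ minus the number of incorrect ones. Put
$$\psi(r)=\min\{1,\max\{0,1-\xi r/2\}\},\qquad \Psi=\sum_i w_i\psi(r_i).$$
The mistakes of the current majority vote have weight at most $\Psi$.

If $\Psi\le\xi$, stop. Otherwise let $D$ give point $i$ probability $w_i\psi(r_i)/\Psi$. Run $W$ on $\lceil 2n\ln(5/(\xi^2\delta))\rceil$ independent samples of size $m$ from $D$. If some output has error at most $1/4$ under $D$, add it to the vote and repeat. If none has, stop.

To count rounds, let $\phi(r)=\int_r^\infty\psi$ and $\Phi=\sum_iw_i\phi(r_i)\ge0$. Initially $\Phi\le1/\xi$. Since $\psi$ is $(\xi/2)$-Lipschitz,
$$\phi(r\pm1)\le\phi(r)\mp\psi(r)+\xi/4 .$$
Each added hypothesis therefore changes $\Phi$ by at most $-\Psi/2+\xi/4<-\xi/4$. Hence at most $4/\xi^2$ hypotheses are added.

Now consider a round with $\Psi>K\nu$. The mistakes of $f$ have probability at most $1/K$ under $D$, so a sample avoids them with probability at least
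$$(1-1/K)^m\ge e^{-m/(K-1)}\ge 1/n .$$
Conditioned on this, the sample consists of independent draws from $D$ restricted to the points on which $f$ is right. With probability at least $1/2$, the output of $W$ then has error at most $1/8+1/K\le1/4$ under $D$. So the round fails with probability at most $\xi^2\delta/5$.

There are at most $5/\xi^2$ rounds. With probability $1-\delta$ we therefore stop only when $\Psi\le\max\{\xi,K\nu\}$. □

### 4.2. A characterization of recoverability

**Theorem 4.2** *(Recoverability and forcing predicates). For every concept class $\mathcal C$ the following are equivalent.*

(i) *There are a polynomial $Z\ge1$ and an efficient algorithm that, on every source $\mu$ for $c\in\mathcal C$ with $\mathrm{abst}_\mu(c)\le1/Z$, returns with probability $1-\delta$ a predictor with $\mathrm{err}_\mu(P)\le\varepsilon$ and $\mathrm{abst}_\mu(P)\le1-1/Z$.*

(ii) *$\mathcal C$ is recoverable with a polynomial factor.*

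(iii) *Both $\mathcal C^0$ and $\mathcal C^1$ are PAC learnable.*

*If $\mathcal C^0$ and $\mathcal C^1$ are learnable from $m$ examples, the factor in* (ii) *can be $8+\lceil m/\ln n\rceil$. The theorem also holds when all three statements are restricted to any fixed set of views.*

**Proof.** *From (ii) to (i).* Take $Z$ to be four times the factor, and run the learner with parameter $\min\{\varepsilon,1/4\}$.

*From (i) to (iii).* Fix $b$ and a distribution $D$ over views labelled by $c^b$. Let $G$ be the set of views with $c^b=1$, and let $\overline G$ be its complement. We build a set $H$ that approximates $G$, starting from $H=\emptyset$. Put
$$\theta=\frac1{4Z},\qquad T=\lceil2Z\ln(8/\varepsilon)\rceil,\qquad \varepsilon'=\frac{\theta\varepsilon}{2T}.$$
All probabilities are estimated to within $\varepsilon/8$. Each sampling step and each call of the learner is given failure probability $\delta/(4T+4)$.

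If the estimate of $D(\overline G)$ is at most $\varepsilon/4$, return the constant 1. Otherwise repeat the following round until the estimate of $D(G\setminus H)$ is at most $\varepsilon/4$.

Define $\mu$ as follows. With probability $1-\theta$, draw a view from $D$ conditioned on $G\setminus H$ and label it $b$. With probability $\theta$, draw a view from $D$ conditioned on $\overline G$ and label it $1-b$. Both conditioning events have probability at least $\varepsilon/8$, so $\mu$ can be sampled by rejection.

A view in $\overline G$ has value $1-b$ or $*$. Thus $\mu$ is a source for $c$, and $\mathrm{abst}_\mu(c)\le\theta$. Run the algorithm of (i) with error $\varepsilon'$, and add to $H$ all views on which its predictor answers $b$.

The predictor answers with probability at least $1/Z$. It therefore answers $b$ on at least a fraction $1/Z-\theta-\varepsilon'\ge1/(2Z)$ of $G\setminus H$. It answers $b$ on at most a fraction $\varepsilon'/\theta$ of $\overline G$, since such answers are errors. After $T$ rounds we would have $D(G\setminus H)\le\varepsilon/8$, so the loop ends by then. The final error of $H$ is at most $3\varepsilon/8+T\varepsilon'/\theta<\varepsilon$.

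*From (iii) to (ii).* Put $\theta=\varepsilon/(16K)$ and $\xi=\theta\varepsilon/16$. Draw $N$ observations, with $N$ fixed below. Let $\omega_b$ be the fraction of them with $y=b$ and $\mathtt{val}(c\mid\rho)=*$.

For each $b$, form a weighted sample of views. An observation with $y=b$ receives label 1 and weight $\theta/N$. An observation with $y\ne b$ receives label 0 and weight $1/N$. The predicate $c^b$ is right on every point of the second kind, and its mistakes have weight exactly $\theta\omega_b$. Theorem 4.1, with failure probability $\delta/4$, gives a vote $H_b$ whose mistakes have weight at most $K\theta\omega_b+\xi$. Hence, as fractions of the sample,
$$\Pr[y\ne b,\ H_b=1]\le K\theta+\xi\le\varepsilon/8,\qquad \Pr[y=b,\ H_b=0]\le K\omega_b+\varepsilon/16 .$$

Let $P$ answer $b$ when $H_b=1$ and $H_{1-b}=0$, and abstain otherwise. An error requires $H_{1-y}=1$. An abstention requires $H_{1-y}=1$ or $H_y=0$. On the sample, $P$ therefore has error at most $\varepsilon/4$ and abstention rate at most $K(\omega_0+\omega_1)+3\varepsilon/8$.

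The description length of $P$ is bounded by a polynomial in $n$, the size bound and $1/\varepsilon$ that does not depend on $N$. By Hoeffding's inequality and a union bound, a polynomial $N$ ensures two things with probability $1-\delta/2$. Every predictor of that length has both empirical rates within $\varepsilon/4$ of the true ones, and $\omega_0+\omega_1\le\mathrm{abst}_\mu(c)+\varepsilon/(4K)$. This proves (ii) with factor $K$.

The reductions only pass on views that they have received, which gives the last claim. □

Condition (i) asks very little. The target answers almost always, and the learner need only answer occasionally. A class that fails (iii) thus admits no useful completeness guarantee, even in this favourable situation.

### 4.3. Which classes are recoverable?

Let $\rho^b$ denote the completion of $\rho$ that replaces every $*$ by $b$.

**Corollary 4.3** *(Recoverable classes). Linear thresholds with weights of any sign, 1-decision lists, and parities are recoverable with factor $O(n/\log n)$. The 2-CNF formulas are recoverable with factor $O(n^2/\log n)$. A monotone class that is learnable from $m$ examples is recoverable with factor $O(1+m/\log n)$.*

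**Proof.** Encode a view by the $2n$ bits $[\rho_i=1]$ and $[\rho_i=*]$.

The minimum of $\sum_ia_ix_i$ over the completions of $\rho$ is
$$\sum_i\big(a_i[\rho_i=1]+\min\{a_i,0\}[\rho_i=*]\big),$$
and the maximum is similar. So the forcing predicates of a linear threshold are linear thresholds, which are learnable from $O(n)$ examples [5]. A 1-decision list is a linear threshold.

A parity is forced to $b$ when none of its attributes is masked and their values sum to $b$. This defines an affine subspace of $\mathbb F_2^{2n}$, possibly empty. The affine hull of the positive examples is contained in it. Among any $m+1$ examples, at most $2n+1$ positives lie outside the hull of the other positives. So the expected error of the hull is at most $(2n+1)/(m+1)$, and $m=O(n)$ suffices.

A 2-CNF formula is forced to 1 when each non-tautological clause has a literal made true by the view. It is forced to 0 when the view falsifies one of its prime implicates. These arise by resolution, so they have at most two literals. The two predicates are thus a conjunction and a disjunction over $O(n^2)$ features, and are learnable from $O(n^2)$ examples [4].

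For monotone $c$ we have $c^1(\rho)=c(\rho^0)$ and $c^0(\rho)=1-c(\rho^1)$. In each case Theorem 4.2 applies. □

Michael also asks whether a general result excludes the learning of formulas that are hard to evaluate on partial observations. Once completeness is required, there is one.

**Corollary 4.4** *(Evaluation is necessary). If $\mathcal C$ is recoverable with a polynomial factor, then $\mathtt{val}(c\mid\cdot)$ has polynomial-size circuits for $c\in\mathcal C$. In particular, 3-CNF formulas are not so recoverable unless $\mathtt{NP}\subseteq\mathtt{P/poly}$.*

**Proof.** Schapire [28] shows that the functions of a PAC learnable class are computed exactly by polynomial-size circuits. Apply this to $\mathcal C^0$ and $\mathcal C^1$.

For the second claim, take a 3-CNF formula $c(w,v)$ that encodes the verifier of an NP-complete language on inputs $w$ of a given length. The view that reveals $w$ and masks $v$ forces 0 exactly when $w$ is a no-instance. □

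## 5. Negative learnability results

### 5.1. Parities require a nearly linear factor

**Theorem 5.1** *(The price of autonomy for parities). Assume S($\beta$), and let $0<\beta'<\beta$. For every polynomial-time learner there is a constant $r$ with the following property. For infinitely many $n$ there are a parity $c$ and a source $\mu$ for $c$ such that*

(a) *every view masks at most $r$ attributes, and $\mathrm{abst}_\mu(c)\le n^{-\beta'}$;*

(b) *the learned predictor answers correctly with probability at most $1/2+o(1)$, taken over the learner's run and a fresh observation.*

*Consequently, parities are not recoverable with factor $n^{\beta''}$ for any $\beta''<\beta$.*

The first step of the proof compresses LPN noise into low-rank matrices, following Jain, Lin and Sahai [17] and the sparse versions in [8,26]. The second is a levelled form of the homomorphic evaluation of Dao, Ishai, Jain and Lin [10]. We then use masked attributes to account for the errors of that evaluation.

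**Proof.** Suppose the learner draws at most $n^a$ observations, for an integer $a$. Choose $0<\zeta<\min\{\gamma,1\}$ with $(1+\zeta)\beta'<\beta$. Let $\lambda$ be large, put $L=\lambda^{2a+1}$, and draw labels $y\in\mathbb F_2^L$ uniformly.

To *encrypt* $x\in\mathbb F_2^N$ at dimension $\kappa$, where $N\le\kappa^{1+\gamma}$, draw fresh $A,s,e$ as in the assumption at dimension $\kappa$, keeping $N$ rows. Then publish $A$ and $b=As+e+x$.

*Step 1: making the labels local functions of a short secret.* Given $x$ of length $N$, encrypt it at dimension $\kappa=\lceil N^{1/(1+\gamma)}\rceil$. Let $\tau=\kappa^{-\beta}$ and $B=\lceil\tau^{-1/4}\rceil$. Cut $e$ into blocks of $B^2$ entries, padding with zeros, and regard each block as a $B\times B$ matrix.

Since $B^2\tau\le4\sqrt\tau$, the probability that some block contains more than $R$ ones is at most $N(4\sqrt\tau)^R$. This is $o(1)$ for a suitable constant $R$. A block with at most $R$ ones is a product $UV$ of a $B\times R$ and an $R\times B$ matrix. For a heavier block, set $U=V=0$ and say that the construction has *failed*.

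Let $x'$ list $s$ and the entries of all the matrices $U,V$. Barring failure, each $x_j=b_j+(As)_j+e_j$ is a function of at most $k+2R$ coordinates of $x'$, and this function is determined by the published data. For a constant $0<\xi<1$ and large $N$, the length of $x'$ is
$$\kappa+2RB\lceil N/B^2\rceil\le N^{1-\xi}.$$
Pad it to length $\lfloor N^{1-\xi}\rfloor$.

Apply this operation to $y$, then to its result, and so on. After a constant number of applications we reach a vector $\sigma$ of length at most $\lambda^\zeta$. Barring failure, $y_j=g_j(\sigma)$ for all $j$, where $g_j$ is determined by the published data and reads at most a constant number $d$ of coordinates. Put $\sigma_0=1$, and write $g_j$ as a sum of at most $2^d$ monomials of the form $\sigma_{i_1}\cdots\sigma_{i_d}$.

*Step 2: making the local functions linear, with rare exceptions.* Index the coordinates of $\mathbb F_2^{\lambda+1}$ by $0,\dots,\lambda$, and put $t^0=(1,0,\dots,0)$. For $\ell=1,\dots,d$, encrypt the vector of all products $\sigma_it^{\ell-1}_h$ at dimension $\lambda$. This is allowed because $\zeta<\gamma$. Let $s^\ell$ be the secret used, and put $t^\ell=(1,s^\ell)$.

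Call a triple $(\ell,i,h)$ an *entry*, and call it *noisy* if its noise bit is 1. Its published bit, followed by its published row, forms a vector $v_{\ell,i,h}$. Unless the entry is noisy,
$$\langle v_{\ell,i,h},t^\ell\rangle=\sigma_it^{\ell-1}_h .$$

For a monomial $\sigma_{i_1}\cdots\sigma_{i_d}$, define
$$u^0=t^0,\qquad u^\ell=\sum_hu^{\ell-1}_hv_{\ell,i_\ell,h}.$$
Let $I_0=\{0\}$. Let $I_\ell$ consist of 0 and the supports of the matrix rows of the entries $(\ell,i_\ell,h)$ with $h\in I_{\ell-1}$. We say that the monomial *touches* these entries. Then $u^\ell$ is supported in $I_\ell$, and $|I_\ell|\le(k+1)^\ell$. If no touched entry is noisy, then $\langle u^\ell,t^\ell\rangle=\sigma_{i_\ell}\langle u^{\ell-1},t^{\ell-1}\rangle$, so $\langle u^d,t^d\rangle$ equals the monomial.

Let $w_j$ be the sum of the vectors $u^d$ over the monomials of $g_j$, and let $E_j$ be the set of entries that they touch. Then $|E_j|\le r:=2^dd(k+1)^d$. Barring failure, $\langle w_j,t^d\rangle=y_j$ whenever $E_j$ contains no noisy entry. The set $E_j$ depends only on Step 1 and on the matrices of Step 2, so it is independent of the noise of Step 2.

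*Step 3: the source.* Use $\lambda+1$ data attributes and one flag attribute per entry. Thus $n=O(\lambda^{1+\zeta})$, and $n\le\lambda^2$ for large $\lambda$. The view $\rho_j$ gives the data attributes the values $w_j$, masks the flags in $E_j$, and sets all other flags to 0. Let $\mu$ be the distribution of $(\rho_j,y_j)$ for uniform $j$.

Let $c$ be the parity of the data attributes in the support of $t^d$ and the flags of the noisy entries. If $E_j$ contains a noisy entry, then $\mathtt{val}(c\mid\rho_j)=*$. Otherwise, barring failure, $\mathtt{val}(c\mid\rho_j)=y_j$. The expectation of $\mathrm{abst}_\mu(c)$ is at most $r\lambda^{-\beta}=o(n^{-\beta'})$. By Markov's inequality, with probability $1-o(1)$ the distribution $\mu$ is a source for $c$ that satisfies (a). Call such outcomes *good*.

*Step 4: unpredictability.* Consider the experiment that runs the learner on $\mu$ and checks its answer on a fresh observation. It takes time polynomial in $\lambda$, and uses only $y$ and the published data.

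Replace the published vectors $b$ by uniform vectors, one encryption at a time, from the last to the first. The secret and noise of an encryption are used only in its own vector $b$ and in the plaintexts of later encryptions, which have already been replaced. Its own plaintext is computed from $y$ and earlier secrets and noise. So a distinguisher for one replacement gives a distinguisher for Assumption S($\beta$), at a dimension $\lambda^{\Theta(1)}$. There are constantly many replacements, so together they change the success probability by $o(1)$.

After all replacements the views are independent of $y$. The fresh index was drawn during training with probability at most $n^a/L\le1/\lambda$. Otherwise its label is a fair coin independent of the answer. Hence the original experiment succeeds with probability at most $1/2+o(1)$. The same bound holds conditioned on a good outcome, and therefore for some good outcome. This proves (a) and (b).

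Finally, suppose that factor $n^{\beta''}$ were achievable, and choose $\beta''<\beta'<\beta$. With $\varepsilon=\delta=1/10$, the learner would answer correctly with probability at least $0.9\,(0.8-o(1))$ on these sources. This contradicts (b). □

If S($\beta$) holds for every $\beta<1$, the exponent of $m$ in Theorem 4.2 therefore cannot be lowered.

### 5.2. Learnability is not closed under disjunction

A ***modular test*** is a condition $\sum_ia_ix_i\equiv r\pmod p$ with $p\in\{3,5\}$. A ***modular list*** is a decision list whose conditions are modular tests. It returns the bit attached to the first test that holds, or a default bit if none holds. Both moduli may occur in one list.

**Theorem 5.2** *(Learnability of modular lists). Modular lists are PAC learnable.*

The algorithm follows the nested-differences method of Helmbold, Sloan and Warmuth [15].

**Proof.** Let $\chi_p(x)$ be the vector over $\mathbb F_p$ of all monomials in $x$ of degree at most $p-1$, including the constant. The indicator of a test modulo $p$ is $1-(\sum_ia_ix_i-r)^{p-1}$, which is a linear function of $\chi_p(x)$. Treat the default as a last test that always holds.

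Given a sample, proceed in rounds. In each round, do the following for every $p\in\{3,5\}$ and $b\in\{0,1\}$. Compute the span $V$ of $\chi_p(x)$ over the remaining points labelled $1-b$. Append the rule "if $\chi_p(x)\notin V$, output $b$". Delete the remaining points to which this rule applies. All of them have label $b$.

We claim that after round $j$, every point that passes one of the first $j$ tests of the target has been deleted. Suppose test $j$ has modulus $p$ and output $b$. By induction the remaining points fail all earlier tests, so those labelled $1-b$ fail test $j$ too. The linear function of that test therefore vanishes on the corresponding span $V$. Every point that passes the test lies outside $V$ and is deleted.

The number of rounds is thus at most the length of the target. The result agrees with the sample and has polynomial size, independently of the sample size. Occam's Razor [4] completes the proof. □

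The next result turns ciphertexts into examples on which two modular lists jointly decrypt.

**Theorem 5.3** *(Decryption by two lists). Let $q$ and $M$ be as in Assumption L. There is a randomized algorithm $\mathrm{Enc}$ that takes $(A,b)\in\mathbb Z_q^{M\times\lambda}\times\mathbb Z_q^M$ and a bit $y$, and returns $x\in\{0,1\}^n$. Here $n\ge\lambda$ depends only on $\lambda$, and both $n$ and the running time are $2^{O(\sqrt\lambda\log^{3/2}\lambda)}$. It has the following properties.*

(a) *Let $(A,b)$ be drawn from the LWE distribution. With probability $1-o(1)$ there are modular lists $f_0,f_1$ with four tests each, and a modular list $c$ with eight tests over one more attribute $z$, such that for both $y$ every possible output $x$ satisfies*
$$f_0(x)\vee f_1(x)=y,\qquad c(0,x)=f_0(x),\qquad c(1,x)=f_1(x).$$

(b) *Let $(A,b)$ be uniform. For any $T$ bits, the outputs of $T$ calls are within statistical distance $T2^{-\lambda}$ of $T$ independent draws from a distribution $\mathcal X$ that depends only on $\lambda$.*

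**Proof.** *Step 1: encryption.* Draw $r\in\{0,1\}^M$ uniformly, and compute modulo $q$ the ciphertext
$$a=A^{\mathsf T}r,\qquad d=\langle b,r\rangle+y\lfloor q/3\rfloor .$$
The output $x$ will be a function of $(a,d)$ alone.

For uniform $(A,b)$, the map $r\mapsto(A^{\mathsf T}r,\langle b,r\rangle)$ is a universal hash function, because the difference of two distinct binary vectors has an entry $\pm1$. By the leftover hash lemma [14], the distance of its value from uniform, averaged over $(A,b)$, is at most $\frac12\sqrt{q^{\lambda+1}/2^M}\le2^{-\lambda}$. Adding $y\lfloor q/3\rfloor$ preserves the uniform distribution. Summing over the $T$ calls proves (b).

Now let $b=As+e$. With probability $1-o(1)$, all entries of $e$ have absolute value at most $\lambda^{0.6}$. Then $|\langle e,r\rangle|\le M\lambda^{0.6}=o(q)$ for every $r$, and every ciphertext satisfies
$$(d-\langle a,s\rangle)/q\equiv y/3+o(1)\pmod 1 .$$

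*Step 2: splitting the decryption between two moduli.* Let $\sigma_1,\dots,\sigma_k$ be the binary digits of the entries of $s$, where $k=\lambda\lceil\log_2q\rceil$, and put $\sigma_0=1$. From the ciphertext alone we can compute $g_0,\dots,g_k\in\{0,\dots,q-1\}$ such that
$$d-\langle a,s\rangle\equiv\sum_{j=0}^kg_j\sigma_j\pmod q .$$
For $p\in\{3,5\}$, let $Q_p$ be the least power of $p$ that is at least $7\sqrt{k+1}$. Put $Q=Q_3Q_5$ and
$$w(\sigma)=\sum_{j=0}^k\lfloor Qg_j/q\rfloor\,\sigma_j .$$
The rounding changes $w/Q$ by at most $(k+1)/Q\le1/49$. For large $\lambda$ we therefore have $w/Q\equiv y/3+\eta\pmod1$ with $|\eta|\le1/24$.

Choose integers $h_3,h_5$ with $h_5Q_3-h_3Q_5=1$. Put $u=h_3w/Q_3$ and $v=h_5w/Q_5$, both modulo 1. Then
$$v-u\equiv y/3+\eta\pmod1. \tag{1}$$
Moreover, $u$ depends only on $w\bmod Q_3$, and $v$ depends only on $w\bmod Q_5$.

*Step 3: two lists.* For $z\in\{0,1\}$, let $u_z$ and $v_z$ be the fractional parts of $u-z/2$ and $v-z/2+1/24$. Let $f_z$ be the decision list
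$$\langle u_z\ge\tfrac12,\,0\rangle\ \ \langle v_z\ge\tfrac7{12},\,1\rangle\ \ \langle u_z\ge\tfrac14,\,0\rangle\ \ \langle v_z\ge\tfrac13,\,1\rangle\ \ \langle\top,0\rangle .$$
If $u_z\ge1/2$, it returns 0. Suppose $u_z<1/2$, and put $\eta'=\eta+1/24\in[0,1/12]$. The real number $u_z+y/3+\eta'$ lies in $[0,11/12)$, so by (1) it equals $v_z$.

- If $y=0$, then $v_z<7/12$, so the second test fails. Either the third test holds, or $u_z<1/4$ and hence $v_z<1/3$. In both cases the list returns 0.
- If $y=1$ and $u_z\ge1/4$, then $v_z\ge7/12$, and the list returns 1.
- If $y=1$ and $u_z<1/4$, then the third test fails and $v_z\ge1/3$. The list returns 1 at its second or fourth test.

Thus $f_z=y$ whenever $u_z<1/2$. This holds for exactly one $z$, so $f_0\vee f_1=y$.

*Step 4: making the conditions modular tests.* Each of the eight conditions is a known $\{0,1\}$-valued function of $w(\sigma)\bmod Q_p$, for one $p$. For a given ciphertext, regard it as a function $F$ of $(\sigma_1,\dots,\sigma_k)\in\{0,1\}^k$. We claim that $F$ has degree less than $Q_p$ over $\mathbb F_p$.

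By Lucas' theorem, $\binom wi\bmod p$ depends only on $w\bmod Q_p$ when $i<Q_p$. The matrix with entries $\binom wi$, for $0\le w,i<Q_p$, is triangular with unit diagonal. So these $Q_p$ functions span all functions from $\mathbb Z_{Q_p}$ to $\mathbb F_p$. Finally, $\binom{w(\sigma)}i$ is the elementary symmetric polynomial of degree $i$ in a list that contains $\lfloor Qg_j/q\rfloor$ copies of each $\sigma_j$. This proves the claim.

We may therefore write
$$F(\sigma)=\sum_{|S|<Q_p}F_S\prod_{j\in S}\sigma_j\pmod p,\qquad F_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F(\mathbf 1_{S'}),$$
where $S\subseteq\{1,\dots,k\}$ and $F_S$ is reduced to $\{0,\dots,p-1\}$. The coefficients $F_S$ are computed from the ciphertext, without the secret.

The output $x$ has a block of $p-1$ attributes for each of the eight conditions and each $S$ with $|S|<Q_p$. The first $F_S$ attributes of the block are 1, and the others are 0. Since $Q_p=O(\sqrt{\lambda\log\lambda})$, the length of $x$ and the time to compute it are $2^{O(\sqrt\lambda\log^{3/2}\lambda)}$.

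For each condition, let $\Lambda(x)$ be the sum of the attributes in its blocks with $S\subseteq\{j:\sigma_j=1\}$. This linear form depends only on the secret. On every output of $\mathrm{Enc}$ it satisfies $\Lambda(x)\equiv F(\sigma)\in\{0,1\}\pmod p$. The condition thus agrees with the modular test $\Lambda(x)\equiv1$, which makes $f_0$ and $f_1$ modular lists.

To obtain $c$, list the four rules of $f_0$ with tests $\Lambda(x)-z\equiv1$, then the four rules of $f_1$ with tests $\Lambda(x)+z\equiv2$, and then the default 0. As $p\ge3$, a test of the first kind holds exactly when $z=0$ and $F(\sigma)=1$. A test of the second kind holds exactly when $z=1$ and $F(\sigma)=1$. Hence $c(z,x)=f_z(x)$. □

**Theorem 5.4** *(Non-closure under disjunction). Under Assumption L, disjunctions of two modular lists with four tests each are not weakly PAC learnable, by any hypothesis circuits. In particular, PAC learnability is not closed under the disjunction of two concepts.*

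**Proof.** Suppose that a polynomial-time learner achieves error $1/2-\Delta$ with probability $2/3$, where $\Delta=1/\mathrm{poly}(n)$. Given $(A,b)$, run it within its time bound on examples $(\mathrm{Enc}(y),y)$ with independent fair bits $y$. Measure the error of its output on $\lceil\lambda/\Delta^2\rceil$ fresh examples. Accept if the output is a circuit with measured error at most $1/2-\Delta/2$.

On LWE inputs we accept with probability at least $2/3-o(1)$, by Theorem 5.3(a) and Hoeffding's inequality. We use $2^{o(\lambda)}$ examples in all. On uniform inputs, Theorem 5.3(b) therefore lets us treat the labels as independent of the points, at a cost of $o(1)$, and we accept with probability $o(1)$. The running time is $2^{O(\sqrt\lambda\log^{3/2}\lambda)}$, which contradicts Assumption L. □

Both moduli are needed. With a single prime, the disjunction of two lists of bounded length is a polynomial of bounded degree, and linear algebra learns it.

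## 6. Sensors that hide a single attribute

### 6.1. Recovery can become impossible

Suppose that only one attribute $z$ can be masked. On the view $(*,x)$ the forcing predicates are
$$c^1=c(0,x)\wedge c(1,x),\qquad c^0=\neg\big(c(0,x)\vee c(1,x)\big).$$
Theorem 4.2 thus ties recovery under the mildest kind of masking to the closure question.

**Corollary 6.1** *(One attribute prevents recovery). Under Assumption L, the PAC learnable class of modular lists with eight tests fails condition* (i) *of Theorem 4.2, even for sensors that mask one fixed attribute and no other. It is not recoverable with any polynomial factor.*

**Proof.** Otherwise Theorem 4.2, restricted to the views $(*,x)$, gives a PAC learner for $\mathcal C^0$ on these views. For the list $c$ of Theorem 5.3 we have $c^0(*,\mathrm{Enc}(y))=1-y$. The distinguisher in the proof of Theorem 5.4 then applies. □

### 6.2. How inconsistent can a learner be forced to be?

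We return to the original criterion of [24], where the hypothesis is a Boolean function and abstention is free. Let $\pi$ be the probability that a view is incomplete, and put
$$e(\pi)=\min\{\pi,(1-\pi)/2\}.$$

**Theorem 6.2** *(The exact worst case for consistency).*

(a) *For every PAC learnable class there is an efficient algorithm that, on every source, returns with probability $1-\delta$ a Boolean circuit $h$ with $\mathrm{err}_\mu(h)\le e(\pi)+\varepsilon$.*

(b) *Assume L, and fix a rational $\pi\in(0,1)$ and a constant $\Delta>0$. No polynomial-time algorithm returns with probability $2/3$ a Boolean circuit $h$ with $\mathrm{err}_\mu(h)\le e(\pi)-\Delta$ on all sources for modular lists with eight tests. This holds even if one fixed attribute is masked with probability $\pi$ and no other is ever masked.*

**Proof.** (a) Estimate $\pi$ to within $\varepsilon/4$. If the estimate is at most $1/3$, run the PAC learner on the complete observations, with error $\varepsilon/4$. Its hypothesis has error at most $\pi+\varepsilon/4$. In this case $\pi\le e(\pi)+3\varepsilon/8$.

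Otherwise, consider the parity of all $n$ attributes and its negation. Both evaluate to $*$ on every incomplete view, and their errors sum to $1-\pi$. By sampling, choose one with error at most $(1-\pi)/2+\varepsilon/4$. In this case $(1-\pi)/2\le e(\pi)+3\varepsilon/8$.

(b) Given $(A,b)$, generate observations as follows.

| Probability | View | Label |
|---|---|---|
| $\pi$ | $(*,\mathrm{Enc}(1))$ | 1 |
| $(1-\pi)/2$ | $(0,\mathrm{Enc}(0))$ | 0 |
| $(1-\pi)/2$ | $(1,\mathrm{Enc}(0))$ | 0 |

Run the supposed learner within its time bound. Measure the error of its output $h$ on $\lambda$ fresh observations, each of which needs at most two evaluations of $h$. Accept if the measured error is at most $e(\pi)-\Delta/2$.

On LWE inputs, with probability $1-o(1)$ this distribution is a source for the list $c$ of Theorem 5.3. We therefore accept with probability at least $2/3-o(1)$.

On uniform inputs, Theorem 5.3(b) lets us draw $x$ from $\mathcal X$ in all three rows, at a cost of $o(1)$. Fix any Boolean $h$ and any $x$. If $h(0,x)=1$ or $h(1,x)=1$, then $h$ errs in the second or third row. If both values are 0, it errs in the first. So every $h$ has error at least $e(\pi)$, and we accept with probability $o(1)$. As in Theorem 5.4, this contradicts Assumption L. □

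The function $e$ has maximum $1/3$. Under Assumption L, this is therefore the least consistency error that PAC learnability guarantees. Modular lists can be learned to error $1/3+\varepsilon$ and to no constant below $1/3$, so weak consistent learning cannot in general be boosted. For $\pi\le1/3$, no efficient learner has a better worst-case guarantee than discarding the incomplete observations.

The sensor in (b) hides $z$ exactly when $f_0(x)\vee f_1(x)=1$, so it depends only on unmasked attributes. In the taxonomy of [24, Section 3.2] it has a univariate pattern and masks at random.

## 7. Outlook and future directions

Missing information can be recovered without a teacher, with abstention within a polynomial factor of the target's, exactly when the two forcing predicates are learnable. Under our hardness assumptions, the factor can be nearly as large as the sample size of the assisted learner, and PAC learnability does not ensure recovery even when one attribute is hidden.

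We have not determined the best factor for conjunctions or for linear thresholds. Our characterization uses two teachers with binary labels, and we do not know whether learnability from the three-valued teacher of [13] also implies recoverability. It remains open whether non-closure under disjunction follows from polynomial hardness of LWE, or from one-way functions. Finally, our learner for modular lists relies on linear algebra, and it would be informative to find a counterexample to closure that is learnable from statistical queries.
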